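\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[An ultrametric spin glass with the longitudinal SK propagator]{Finite-size corrections of an ultrametric spin glass with the longitudinal propagator of the truncated Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[] 
\end{indented}

\begin{abstract}
We construct a disordered system on which the longitudinal theory of Parisi, Sarra and Talamanca can be tested exactly.
It is a random tree of states, ultrametric at every $N$, whose Parisi functional has the saddle point and the longitudinal Hessian of the truncated Sherrington-Kirkpatrick Lagrangian.
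Conditionally on the set of states being non-empty, we prove that $f-f_\infty=AN^{-4/5}+(\Xi+o(1))N^{-5/6}$, with an explicit $A>0$ and a non-constant random variable $\Xi$.
The predicted exponent is thus attained, and no deterministic formula gives the correction of a sample with relative error $o(N^{-1/30})$.
If the quartic vertex is replaced by one of degree $\nu+3\ge4$, the $N^{-4/5}$ law holds precisely for $\nu<3/2$. For $\nu>3/2$ the mean of $|f-f_\infty|$ realizes every exponent in $(2/3,4/5)$.
These results concern the tree, and not the Sherrington-Kirkpatrick Hamiltonian.
\end{abstract}

\section{Introduction}
Three values have been proposed for the exponent in $f-f_\infty\sim N^{-\alpha}$ for the Sherrington-Kirkpatrick (SK) model below the critical temperature.
Simulations and a truncation of the Parisi scheme suggested $2/3$ \cite{billoire,abmm}.
Parisi, Sarra and Talamanca \cite{pst} kept only the longitudinal fluctuations, which preserve the ultrametric ansatz, and obtained $4/5$.
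A recent study of overlap locking argues for $3/4$ \cite{fpr}.
On the rigorous side, Aronow and Lopatto \cite{al} place the correction between $N^{-11/12}$ and $N^{-2/3}$, and the preprint \cite{openai} gives a limit law for the sample-to-sample fluctuations on the scale $N^{-5/6}$. Neither result determines $\alpha$.

The value $4/5$ comes from counting powers in a divergent loop expansion. One has to assume that the cutoff can be removed, and that the functional integral describes a quenched free energy.
Here we ask whether a system with the longitudinal propagator really has this correction, how far the prediction can be sharpened, and where it fails.
We answer by constructing such a system and finding its free energy.

The closest solved system is the continuous random energy model \cite{bk}. For a concave profile its ground state has $\alpha=2/3$, with an amplitude given by a zero of the Airy function \cite{fz,mz,mallein}.
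There the energy along a branch is a Brownian motion, whereas the propagator of \cite{pst} calls for the integral of a Brownian motion.
From \cite{fz,mz,mallein} we borrow the method of first and second moments above a moving wall.
The exponential density of clusters is taken from the usual tree of states \cite{mpv,ruelle}. Growth rates that are linear in a Brownian coordinate have been studied in population models \cite{rs}.

In Sec.~\ref{sec:model} we define the system and state the result.
In Sec.~\ref{sec:scaling} we remove $N$ by scaling and arrive at a randomly accelerated particle above a wall.
In Sec.~\ref{sec:bounds} we bound the contribution of one cluster from both sides, and in Sec.~\ref{sec:proof} we deduce the result.
The appendices contain two technical derivations and the evaluation of the amplitude.

\section{The longitudinal cascade}
\label{sec:model}
We fix $\nu\ge1$ and $0<\tau<\max_{t>0}(t-t^{\nu+1})$. For non-decreasing $q(x)\in[0,1]$ we consider
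\begin{equation}
\mathcal L[q]=-\int_0^1\left(\frac\tau2q^2-\frac16\Big(xq^3+3q^2\int_x^1q\Big)+\frac{q^{\nu+3}}{(\nu+2)(\nu+3)}\right)dx .
\end{equation}
The case $\nu=1$ is the truncated SK Lagrangian of \cite{pst}.
Let $x(t)$ be the inverse of $q(x)$, and let $S(t)=\int_0^1(q(x)-t)_+dx=\int_t^1(1-x(r))dr$. Performing the integration over $t$ first, one checks that
\begin{equation}
\mathcal L=\int_0^1\left(\tfrac12S^2-(\tau-t+t^{\nu+1})S\right)dt .
\end{equation}
Let $q_1$ be the first positive zero of $\tau-t+t^{\nu+1}$. Among the functions $q\le q_1$, the saddle point $\bar q$ has inverse $\bar x(t)=(\nu+1)t^\nu<1$ on $[0,q_1)$, and
\begin{equation}
\label{eq:L}
\mathcal L[q]-\mathcal L[\bar q]=\frac12\int_0^{q_1}\left(\int_t^{q_1}(x-\bar x)\,dr\right)^2dt .
\end{equation}
In the variable $q-\bar q$ the Hessian has kernel $\bar q(\min(x,y))$. Its inverse is of order $p^2$ for every $\nu$, and for $\nu=1$ it is the propagator $-2\delta''$ used in \cite{pst}.

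We now build a tree of clusters, indexed by the overlap $t$. It starts from one cluster at $t_0=N^{-1/(3\nu+3)}$, the scale on which the number of branchings is of order one.
Each cluster carries a free energy $X$ and an auxiliary variable $W$, both zero at the root, which obey
\begin{equation}
\label{eq:sde}
dX=\bar xW\,dt,\qquad dW=\sqrt{N/\bar x}\;dB .
\end{equation}
A cluster splits in two at rate $\bar x^2W_+$ and disappears at rate $\bar x^2W_-$. Both children inherit $(X,W)$ and then evolve independently.
In words, a cluster that moves up by $dX$ is duplicated with probability $\bar x\,dX$, and one that moves down is removed with probability $\bar x\,|dX|$.
The tree is finite because $\E\exp\int\bar x^2|W|dt<\infty$.

The states $v$ are the clusters at level $q_1$, and the overlap of two states is the level at which they separated. We set
\begin{equation}
Z_N=\sum_v e^{-X_v},\qquad f-f_\infty=-\frac1N\log Z_N .
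\end{equation}
Sums over clusters are computed by the many-to-one formula \cite{hr}. The mean of a sum of path functionals equals the mean over a single path (\ref{eq:sde}) with the weight
\begin{equation}
e^{Y},\qquad Y=\int\bar x\,dX .
\end{equation}
This also holds if every line of descent is stopped at a bounded stopping time.

The Parisi functional of the tree is defined by the usual recursion. Take a non-decreasing step function $x(t)\in(0,1]$ and put $\Phi_{q_1}=-X$. On a step $[t,t']$ of height $m$, put $\Phi_t=m^{-1}\log\E\sum e^{m\Phi_{t'}}$, the sum being over descendants.
The many-to-one formula gives
\begin{equation}
\partial_t\Phi+\bar xW\partial_X\Phi+\frac{N}{2\bar x}\left(\partial_W^2\Phi+x(\partial_W\Phi)^2\right)+\frac{\bar x^2}{x}W=0 .
\end{equation}
The solution is affine in $(X,W)$. Its value at the root is $N\mathcal P[x]$, with
\begin{equation}
\label{eq:P}
\mathcal P[x]=\frac12\int_{t_0}^{q_1}\frac{x}{\bar x}\left(\int_t^{q_1}\frac{\bar x}{x}\,(x-\bar x)\,dr\right)^2dt .
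\end{equation}
As $t_0\to0$, this differs from (\ref{eq:L}) only by factors that equal one at $x=\bar x$. The two functionals therefore have the same saddle point and the same Hessian. They differ at third order.

Our result involves the number $\lambda=12^{-1/5}\varpi\approx1.4504$. Here $-\varpi\approx-2.38417$ is the largest real pole of the tritronqu\'ee solution of $y''=6y^2-s$ \cite{jk}.

\begin{theorem}
\label{thm}
Fix $\nu\ge1$ and $\tau$ as above, let $\mu=\nu/(3\nu+3)$, and define $\xi_N$ by
\begin{equation}
\label{eq:main}
-\log Z_N=\lambda N^{1/5}\int_{t_0}^{q_1}\frac{(\bar x\,\bar x'^{\,2})^{1/5}}{\bar x}\,dt+N^{\mu}\xi_N .
\end{equation}
The probability that $Z_N>0$ has a positive limit as $N\to\infty$. Conditionally on $Z_N>0$:
\begin{enumerate}
\item every moment of $|\xi_N|$ is bounded in $N$, and $\liminf_N\PP(\xi_N\le z)>0$ for every real $z$;
\item if $\nu<3/2$, then $\xi_N$ converges in law, and with all its moments, to a non-constant random variable whose law does not depend on $\tau$.
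\end{enumerate}
\end{theorem}

For the Lagrangian of \cite{pst} we have $\nu=1$ and $x_1=2q_1=1-\sqrt{1-4\tau}$. The lower limit of the integral only shifts $\xi_N$ by a constant, and we find
\begin{equation}
\label{eq:sk}
f-f_\infty=\frac52\,\varpi\left(\frac{x_1}{3}\right)^{1/5}N^{-4/5}+\big(\Xi+o(1)\big)N^{-5/6}.
\end{equation}
The conditional average obeys the same formula with $\E\,\Xi$ in place of $\Xi$.
For general $\nu$, part (i) shows that the standard deviation of $\log Z_N$ is of order $N^\mu$. The integrand in (\ref{eq:main}) is proportional to $t^{-2(\nu+1)/5}$, so part (i) also gives
\begin{equation}
\label{eq:phase}
\E\big[\,|f-f_\infty|\;\big|\;Z_N>0\big]\asymp
\begin{cases}
N^{-4/5}&1\le\nu<3/2,\\
N^{-4/5}\log N&\nu=3/2,\\
N^{-(2\nu+3)/(3\nu+3)}&\nu>3/2 .
\end{cases}
\end{equation}

\section{Scaling and the wall}
\label{sec:scaling}
From now on $c$ and $C$ are positive constants that may depend on $\nu$.
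We put $t=t_0u$ and measure $X$ in units of $t_0^{-\nu}=N^\mu$. The system becomes the cascade with $N=1$, started at time $u=1$ and observed at $u=q_1/t_0$.
All sizes are thus read off a single tree, which does not involve $\tau$.

We write $x=(\nu+1)u^\nu$ and $x'=dx/du$, and introduce a new time and a curve,
\begin{equation}
\theta=\int_0^u\omega\,du,\qquad\omega=(xx'^{\,2})^{1/5},\qquad b=\lambda\int_1^u\frac{\omega}{x}\,du .
\end{equation}
Then $\theta\ge1$, and $x$ is proportional to $\theta^a$ with $a=5\nu/(3\nu+3)\in[5/6,5/3)$. Note that $a<1$ exactly when $\nu<3/2$.
The first term on the right of (\ref{eq:main}) is $N^\mu b$. We define
\begin{equation}
\underline\xi(\theta)=-\frac1x\log\sum_ve^{-xX_v}-b,\qquad\overline\xi(\theta)=\min_vX_v-b,
\end{equation}
both being $+\infty$ if no cluster is left. At the final time $Z_N=\sum_v e^{-N^\mu X_v}$ and $N^\mu\ge x$. Since $\ell^p$ norms decrease with $p$,
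\begin{equation}
\label{eq:sandwich}
\underline\xi\le\xi_N\le\overline\xi .
\end{equation}

To a level $z\in\mathbb R$ we associate two walls. For either of them we define a height and a velocity:
\begin{equation}
w_\pm=b+z\pm\frac{\theta^{2/3}}{x},\qquad H=\dot x\,(X-w_\pm),\qquad V=\dot H,
\end{equation}
where the dot stands for $d/d\theta$. With $\eta=3a/2-1\in[1/4,3/2)$, integration by parts gives
\begin{equation}
\label{eq:Y}
dY=d\big[x(X-w_\pm)\big]+(\lambda-H)\,d\theta\mp\eta\,d(\theta^{2/3}).
\end{equation}
Moreover,
\begin{equation}
\label{eq:V}
V=\frac{xx'}{\omega^2}W+\frac{a-1}{\theta}H-\frac a\theta\left(\lambda\mp\tfrac23\eta\,\theta^{-1/3}\right).
\end{equation}
The first term has quadratic variation $d\theta$, and its prefactor is a multiple of a power of $\theta$. Hence $y=(H,V)$ obeys
\begin{equation}
\label{eq:y}
dH=Vd\theta,\qquad dV=d\beta+(e_0+e_1H+e_2V)\,d\theta,
\end{equation}
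where $\beta$ is a standard Brownian motion. The $e_i(\theta)$ are deterministic and independent of $z$, and $|e_i|+|\dot e_i|\le C/\theta$.

Equation (\ref{eq:Y}) weights a path that stays above the wall by its area. We therefore set
\begin{equation}
F_{\theta_0,\theta_1}=e^{-\int_{\theta_0}^{\theta_1}H\,d\theta}\,\one\{H>0\text{ on }[\theta_0,\theta_1]\},\qquad D=(0,\infty)\times\mathbb R .
\end{equation}
In \ref{app:wall} we derive three estimates for the process (\ref{eq:y}).
\begin{itemize}
\item[(W1)] For every initial state, $\E F_{\theta_0,\theta_1}\le\exp(-\lambda(\theta_1-\theta_0)+C\sqrt{\theta_1})$.
\item[(W2)] There is a compact $K\subset D$ such that $\E[F_{\theta,\theta+1};\,y_{\theta+1}\notin K]\le e^{-\lambda-1}$, for all large $\theta$ and every initial state.
\item[(W3)] Let $y_{\theta_0}$ lie in a fixed compact subset of $D$, on which $C$ may depend, and let $\theta_1\ge\theta_0+2$. There are a path law $\Q$, with density process $L$ with respect to (\ref{eq:y}), and an event $G$ with $\Q(G)\ge1/2$. On $G$ we have $H_{\theta_1}\le a\theta_1^{-1/3}$ and, throughout $[\theta_0,\theta_1]$,
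\begin{equation*}
H>0,\qquad|y|\le C\theta^{1/4},\qquad\log L_\theta\le\int_{\theta_0}^\theta(\lambda-H)+C\sqrt\theta .
\end{equation*}
\end{itemize}

\section{Two bounds for a single cluster}
\label{sec:bounds}
We consider a cluster at time $\theta_0$ and count $Y$ from there. We denote by $x_0$ and $h$ the values of $x$ and $X-b-z$ at that time.

\subsection{First moment}
Let $\Sigma=\sum_ve^{-x(X_v-b-z)}$, the sum being over the descendants at a time $\theta_1\ge\theta_0$. We claim that, for every state of the cluster,
\begin{equation}
\label{eq:first}
\E\min(1,\Sigma)+\PP(\text{some descendant ever has }X\le b+z)\le Ce^{-x_0h+3\theta_0^{2/3}}.
\end{equation}
This is trivial if the cluster starts on or below $w_+$.
Otherwise we stop each line at the time $T$ when it reaches $w_+$, or at $T=\theta_1$ if that comes first. Let $\Sigma'$ be the sum of $e^{-x(X-w_+)}$ over the stopped lines.
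If the wall is reached then $\Sigma'\ge1$, and if not then $\Sigma'\ge\Sigma$. By (\ref{eq:Y}),
\begin{equation}
\E\Sigma'=e^{-x_0h+(1+\eta)\theta_0^{2/3}}\;\E\exp\left(\int_{\theta_0}^T(\lambda-H)\,d\theta-\eta T^{2/3}\right).
\end{equation}
By (W1), the event $\theta_0+n\le T<\theta_0+n+1$ contributes at most $\exp(C\sqrt{\theta_0+n}-\eta(\theta_0+n)^{2/3})$ to the last expectation.
The sum over $n$ is bounded uniformly in $\theta_0$ and $\theta_1$. This proves (\ref{eq:first}), where for the probability we let $\theta_1\to\infty$.

\subsection{Second moment}
Let $\Q$ be any path law on $[\theta_0,\theta_1]$ with a density process $L$, and set
\begin{equation}
J=L_{\theta_1}e^{-Y_{\theta_1}}+2\int_{\theta_0}^{\theta_1}Le^{-Y}(dY)_+ .
\end{equation}
If $J\le\Lambda$ on an event $G$, then
\begin{equation}
\label{eq:criterion}
\PP(\text{some descendant at time }\theta_1\text{ has its path in }G)\ge\Q(G)/\Lambda .
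\end{equation}
Indeed, the sum of $L_{\theta_1}e^{-Y_{\theta_1}}\one_G$ over the descendants has mean $\Q(G)$. Splittings occur with intensity $(dY)_+$. Sorting pairs by the time at which they separate \cite{hr}, we find the second moment
\begin{equation}
\E_\Q\left[L_{\theta_1}e^{-Y_{\theta_1}}\one_G+2\int Le^{-Y}\,\Q(G|\mathcal F_\theta)^2\,(dY)_+\right]\le\E_\Q[J\one_G]\le\Lambda\,\Q(G).
\end{equation}
The Cauchy-Schwarz inequality now gives (\ref{eq:criterion}).

Suppose that the state of the cluster, relative to $w_-$, lies in a fixed compact subset of $D$. Let $\theta_1\ge\theta_0+2$, and take $\Q$ and $G$ from (W3).
On $G$ the final height condition says that $X\le b+z$ at time $\theta_1$. Also, (\ref{eq:Y}) gives $|\dot Y|\le C\theta^2$ and
\begin{equation}
Le^{-Y}\le\exp\left(x_0h+(1+\eta)\theta_0^{2/3}-\eta\theta^{2/3}+C\sqrt\theta\right).
\end{equation}
Integrating over $\theta$, we obtain
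\begin{equation}
\label{eq:J}
J\le Ce^{x_0h+3\theta_0^{2/3}}\quad\text{on }G .
\end{equation}
Therefore, uniformly in $\theta_1$,
\begin{equation}
\label{eq:second}
\PP(\text{some descendant at time }\theta_1\text{ has }X\le b+z)\ge c\,e^{-x_0h-3\theta_0^{2/3}}.
\end{equation}
Since $\theta_0^{2/3}=o(x_0)$, the gap between (\ref{eq:first}) and (\ref{eq:second}) amounts to a shift of $z$ that vanishes at late times.

\section{Sample-to-sample fluctuations}
\label{sec:proof}
We first prove part (i) of Theorem \ref{thm}.
The event $\underline\xi\le z$ is the event $\Sigma\ge1$. Applied to the root, (\ref{eq:first}) gives $\PP(\underline\xi\le z)\le Ce^{2z}$ for $z\le0$, at all times.
In \ref{app:tail} we show that there is a $k$ such that, at all times and for all $s\ge2$,
\begin{equation}
\label{eq:tail}
\PP(s^k<\overline\xi<\infty)\le Ce^{-c\sqrt s}.
\end{equation}
Now fix any $z$. With positive probability the root lives for one unit of $\theta$ and ends in $[1,2]\times[0,1]$, in the coordinates of $w_-$. By (\ref{eq:second}), $\PP(\overline\xi\le z)$ is then bounded below at large times.
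In particular the events $Z_N>0$ decrease to an event of positive probability. Together with (\ref{eq:sandwich}), these bounds prove (i).

For part (ii) we have $a<1$, so that $x=o(\theta)$ and $\dot x,\ddot x\to0$. We show that, for every $z$ and every $\epsilon>0$,
\begin{equation}
\label{eq:cauchy}
\PP\big(\underline\xi(\theta)\le z-\epsilon,\ \overline\xi(\theta')>z+\epsilon\big)\to0\qquad\text{as }\theta,\theta'\to\infty .
\end{equation}
Fix a large $\ell$, and use the coordinates of the wall $w_-$ of level $-\ell$. We discard the lines that reach this wall. By (\ref{eq:first}), the probability that any line does so is at most $Ce^{-2\ell}$.

Let $n$ be a large integer and let $K$ be as in (W2). We stop each line at the first integer time in $(n,2n]$ at which $y\in K$, and call it regular. The lines that have no such time are stopped at $2n$.
To each stopped line we give the weight $\sigma=e^{-x(X-b-z)}$.
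By (\ref{eq:Y}), by (W1) up to time $n$ and by (W2) afterwards, the mean total weight of the irregular lines is at most
\begin{equation}
\exp\left(|z+\ell|\,x|_{\theta=2n}+Cn^{2/3}-n\right),
\end{equation}
which tends to zero. We may thus suppose that this weight is less than one and that no line was discarded.

Given the stopped lines, their subtrees are independent. For $\theta,\theta'\ge2n+2$ there are two cases; we write $x_n=x|_{\theta=n}$.
\begin{itemize}
\item The regular lines have total weight less than one. We sum (\ref{eq:first}), at level $z-\epsilon$, over all stopped lines. Since $\min(1,\cdot)$ is subadditive, the conditional probability of $\underline\xi(\theta)\le z-\epsilon$ is at most $2e^{-\epsilon x_n/2}$.
\item The regular lines have total weight at least one. Moving the level from $-\ell$ to $z+\epsilon$ changes their states by $o(1)$, so (\ref{eq:second}) applies with a slightly larger compact set. A regular line then produces $\overline\xi(\theta')\le z+\epsilon$ with probability at least $\sigma e^{\epsilon x_n/2}$. All of them fail with probability at most $\exp(-e^{\epsilon x_n/2})$.
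\end{itemize}
Letting $n\to\infty$ and then $\ell\to\infty$ proves (\ref{eq:cauchy}).

We apply (\ref{eq:cauchy}) to finer and finer finite grids of levels, and recall that $\underline\xi\le\overline\xi$. It follows that $\arctan\underline\xi$ and $\arctan\overline\xi$ are Cauchy in probability, with a common limit.
By (\ref{eq:sandwich}), $\xi_N$ converges in probability to a function of the infinite tree, which does not involve $\tau$.
By part (i) this limit is finite and non-constant on the event of survival, and the conditional moments converge. This proves (ii).

\section{Conclusions}
We have found a quenched system with the longitudinal propagator of \cite{pst} whose correction is exactly of order $N^{-4/5}$. No argument that uses only the saddle point and this propagator can therefore yield a smaller correction.

In this system the prediction of \cite{pst} can be sharpened to the amplitude in (\ref{eq:sk}). The next term is random and is smaller only by a factor $N^{-1/30}$. Its scale is the one found for the SK model in \cite{openai}. Its law may depend on our choice of the root, and we do not claim that it is the SK law.

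The range of the exponent is given by (\ref{eq:phase}). Although the propagator is always of order $p^2$, for $\nu>3/2$ the levels near the root dominate. A quintic vertex already gives $7/9$, and the value $2/3$ of \cite{billoire,abmm} is approached as the degree grows.

We have proved nothing about transverse fluctuations, so we cannot exclude the value $3/4$ of \cite{fpr} for the SK model.
We only note that two powers as close as those in (\ref{eq:sk}) can imitate a very different one. As an arithmetical example, $7N^{-4/5}-6.62N^{-5/6}$ stays within $3\%$ of $0.70N^{-2/3}$ for $30\le N\le1000$.

\appendix
\section*{Appendix}

\section{Derivation of the wall estimates}
\label{app:wall}
We call (\ref{eq:y}) with $e_i=0$ the free process. For both processes, and for every initial state $y$,
\begin{equation}
\label{eq:step}
\E\Big[F_{\theta,\theta+1}\exp\Big(c\sup_{[\theta,\theta+1]}|y_\cdot|\Big)\Big]\le C .
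\end{equation}
To see this, write the path as the solution of the homogeneous noiseless equation started at $y$, plus a Gaussian process that does not depend on $y$.
The supremum of the latter has uniformly Gaussian tails. The former is bounded by $C|y|$ and has $|\ddot H|\le C|y|$, hence $\int|H|\ge c|y|$. Since $F\le e^{-\int|H|}$, (\ref{eq:step}) follows.

Let $P_Tg(y)=\E[F_{0,T}\,g(y_T)]$ for the free process. The kernel $p_T(y,y')$ is a Gaussian density multiplied by the mean of $F_{0,T}$ over a bridge. So $p_1$ is bounded, positive and lower semicontinuous on $D\times D$.
By (\ref{eq:step}), $P_1\one\le Ce^{-c|y|}$. Thus $P_1$ is Hilbert-Schmidt on $L^2(D)$, and it maps $L^\infty$ to $L^2$ and $L^2$ to $L^\infty$.
The bound on $p_1$ and (\ref{eq:step}) also give
\begin{equation}
\label{eq:tight}
\sup_yP_1\one_{D\setminus K}(y)\to0\qquad\text{for }K=[1/R,R]\times[-R,R],\ R\to\infty .
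\end{equation}

We use Jentzsch's theorem \cite[Sec.~V.6]{schaefer}. For a compact operator with a positive kernel, the spectral radius is a positive, algebraically simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus.
We call this eigenvalue $e^{-\lambda}$ and the eigenfunction $\psi$. This is our definition of $\lambda$; its value, which is positive, is computed in \ref{app:amp}.
The function $\psi=e^\lambda P_1\psi$ is bounded, and it is bounded below on compact sets. Simplicity and the mapping properties of $P_1$ give
\begin{equation}
\label{eq:norm}
P_T\psi=e^{-\lambda T}\psi,\qquad\|P_T\|\le Ce^{-\lambda T},
\end{equation}
where $\|\cdot\|$ is the operator norm on bounded functions.

Let $P^\theta$ be the analogue of $P_1$ for the process (\ref{eq:y}) on $[\theta,\theta+1]$. If $|y|\le\sqrt\theta$, the relative entropy of the two path laws is at most $C/\theta$, and we use Pinsker's inequality. If $|y|>\sqrt\theta$, we use (\ref{eq:step}).
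This gives $\|P^\theta-P_1\|\le C\theta^{-1/2}$, and (W2) follows from (\ref{eq:tight}).
Expanding a product of $n$ such operators in the differences $P^\theta-P_1$ and using (\ref{eq:norm}), we bound its norm by
\begin{equation}
Ce^{-\lambda n}\prod_{j<n}\left(1+C(\theta_0+j)^{-1/2}\right).
\end{equation}
This proves (W1).

We turn to (W3). Up to time $\theta_1-1$, we let $\Q$ have the density $e^{\lambda(\theta-\theta_0)}F_{\theta_0,\theta}\,\psi(y_\theta)/\psi(y_{\theta_0})$ with respect to the free process.
By (\ref{eq:step}) and (\ref{eq:norm}), $|y|$ exceeds $R$ in a given unit interval with $\Q$-probability at most $Ce^{-cR}$.
By (\ref{eq:tight}) and (\ref{eq:norm}), $\Q(y_{\theta_1-1}\notin K')$ is small if the compact set $K'$ is large.
So, with probability at least $1/2$, we have $|y|\le C\theta^{1/4}$ up to time $\theta_1-1$ and $y_{\theta_1-1}\in K'$.

From any point of $K'$, the free bridges of unit length that end in $(0,1]\times[-2,-1]$ keep $H>0$ and $|y|\le C$ with probability at least $c$. This follows by compactness, the final velocity being bounded away from zero.
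The free process therefore keeps $H>0$ and $|y|\le C$, and ends with $H\le a\theta_1^{-1/3}$, with probability at least $c\theta_1^{-1/3}$.
In the last unit of time we let $\Q$ be the free law, conditioned on this event when $y_{\theta_1-1}\in K'$. We let $G$ be the intersection of the events above.

It remains to multiply by the density of the free law with respect to (\ref{eq:y}). Its logarithm is $-\int e\,dV+\frac12\int e^2d\theta$, with $e=e_0+e_1H+e_2V$. By It\^o's formula,
\begin{equation}
\begin{split}
\int e\,dV={}&\big[e_0V+e_1HV+\tfrac12e_2V^2\big]\\
&-\int\big(\dot e_0V+\dot e_1HV+(e_1+\tfrac12\dot e_2)V^2+\tfrac12e_2\big)d\theta .
\end{split}
\end{equation}
On $G$ this logarithm is thus $O(\sqrt\theta)$, which completes (W3).

\section{Derivation of the upper tail}
\label{app:tail}
Here we use the time $u$ and write $U=xW$, so that $dX=U\,du$ and $dY=xU\,du$. We prove (\ref{eq:tail}) at a given time $u_*$, and we may take $s$ large.

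\emph{A crude bound.}
Stop the lines when $|W|$ reaches $R=4s^2x(s)^2$. Up to time $s$ we then have $Y\le Rs\,x(s)^2$, while $W$ has variance at most $s$.
The mean number of lines stopped by time $s$ is at most $2\exp(Rs\,x(s)^2-R^2/2s)\le2e^{-s}$.
Outside an event of this probability, all clusters up to time $s$ satisfy $|W|,|X|\le s^{k_1}$, for a fixed $k_1$.
For any fixed $k_2$ the same argument proves (\ref{eq:tail}) when $u_*\le s^{k_2}$, provided $k\ge k_1k_2$. From now on $u_*>s^{k_2}$.

\emph{One new cluster.}
Consider a cluster at a time $r\le s$ with $0\le W\le s^{k_1}$ and $X\le s^{k_1}$. We claim that, for suitable $k_2$ and $k$, it has a descendant with $X\le b+s^k$ at time $u_*$ with probability at least a constant $p\in(0,1)$.

Under $\Q$ we give $W$ the drift $+1$ on $[r,r+4]$. We then give it the drift $-1$ until the first time $r'\ge r+4$ at which $U\le2$.
Let $M_t$ be the martingale part of $W_{r+t}-W_r$; its quadratic variation is at most $t/x(r)$.
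By the exponential martingale inequality, with $\Q$-probability at least $1-3e^{-2}>1/2$ we have, up to time $r'$,
\begin{equation}
|M_t|\le\frac t2+\frac2{x(r)},\qquad\log L_u\le2+\int_r^ux\,du .
\end{equation}
On this event $r'$ and $X_{r'}$ are bounded by a fixed power of $s$. Also $U\ge-C$ until the time $r_1=r+8/x(r)\le r+4$. On $[r_1,r+4]$ we have $U\ge x(r)(u-r)/4$, and on $[r_1,r']$ we have $U\ge2$.

Put $\Delta_u=\int_r^ux(U-1)\,du$. Then $Le^{-Y}\le e^{2-\Delta}$ and $\Delta\ge-C$, and
\begin{equation}
(dY)_+\le2\,d\Delta+Cx\,\one\{u\le r_1\}\,du .
\end{equation}
Hence $\int_r^{r'}Le^{-Y}(dY)_+\le C$. Since $\nu\ge1$, we also have
\begin{equation}
\Delta_{r'}\ge x(r)^2+\int_{r+4}^{r'}x\,du-C\ge c\,\theta(r')^{5/3}-C .
\end{equation}

At time $r'$ we choose the level $z$ for which $H=1$ relative to $w_-$. Then $z\le X_{r'}+C$. By (\ref{eq:V}), $V$ is bounded, because $U=2$ and $x'/\omega^2$ is bounded.
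We continue with the law of (W3); for $k_2$ large there is enough time left to do so.
Since $xh\le\theta/a$ at time $r'$, (\ref{eq:J}) shows that the continuation adds to $J$ at most $C\exp(C\theta(r')-\Delta_{r'})\le C$.
So $J\le C$ on an event of $\Q$-probability at least $1/4$, on which $X\le b+z$ at time $u_*$. The claim follows from (\ref{eq:criterion}).

\emph{Many new clusters.}
Over a unit interval, $\int x^2W\,du$ is Gaussian with variance at least $1/3$. A cluster in any state therefore splits or disappears within that interval with probability at least $c$.
A surviving tree has had no more deaths than splittings. Hence, outside an event of probability $Ce^{-cs}$, a tree alive at time $s$ has had at least $cs$ splittings. Splittings occur only when $W>0$, so by the crude bound the claim applies to all of them.

Let $E$ be the event $\overline\xi(u_*)>s^k$, and let $\pi_r=\PP(E|\mathcal F_r)$. This martingale is the product of the failure probabilities of the living clusters, which are continuous functions of time and state.
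Each of our splittings multiplies $\pi$ by at most $1-p=\rho^2$.

By optional stopping, $\PP(E,\ \inf\pi\le\rho^m)\le\rho^m$.
If instead $\pi$ stays above $\rho^m$, each splitting carries it down across one of the $m$ intervals $[\rho^{i+1},\rho^i]$, $0\le i<m$. After $m^2$ splittings, one of these intervals has been crossed upwards at least $m-1$ times.
By Dubins' inequality, a non-negative martingale makes $j$ such crossings with probability at most $\rho^j$. This case thus has probability at most $m\rho^{m-1}$.
Taking $m=\lfloor\sqrt{cs}\rfloor$ proves (\ref{eq:tail}).

\section{Derivation of the amplitude}
\label{app:amp}
We start from the trace formula of \cite{gmor}. For a closed free path of length $T$, the velocity is a Brownian bridge minus its mean. Closing $V$ and $H$ gives the factors $(2\pi T)^{-1/2}$ and $1/T$. Integrating over the minimum of $H$ gives another $1/T$. Therefore
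\begin{equation}
\Theta(T)=\int_Dp_T(y,y)\,dy=\frac{T^{-5/2}}{\sqrt{2\pi}}\,\E e^{-T^{5/2}\mathcal A},\qquad\mathcal A=\int_0^1(\chi-\min\chi),
\end{equation}
where $\chi'$ is a standard Brownian bridge minus its mean. Since $P_1$ is Hilbert-Schmidt with a simple dominant eigenvalue, $\Theta(T)=\mathrm{Tr}\,P_T\sim e^{-\lambda T}$ for large $T$.

To find the moments of $\mathcal A$ we use the polytope
\begin{equation}
\Pi_n=\{h_0=h_n=0,\quad h_i\ge0,\quad h_{i+1}-2h_i+h_{i-1}\ge-1\quad(0<i<n)\}.
\end{equation}
It is a chamber of the permutohedron, whose facets are known to factorize \cite{postnikov}. Indeed, the facet $h_i=0$ is $\Pi_i\times\Pi_{n-i}$, and the hyperplanes of all other facets contain the point $h^*_i=i(n-i)/2$.
Let $v_{n,k}=\int_{\Pi_n}(\sum_ih_i)^k/k!$, where $\Pi_1$ is a point of mass one and $v_{n,-1}=0$. The divergence theorem for the field $(h-h^*)(\sum_ih_i)^k/k!$ gives
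\begin{equation}
\label{eq:rec}
(n-1+k)v_{n,k}-\frac{n^3-n}{12}v_{n,k-1}=\frac12\sum_{i=1}^{n-1}\sum_{l=0}^ki(n-i)\,v_{i,l}\,v_{n-i,k-l}.
\end{equation}
For $k=0$ this is the recursion for labelled trees cut at an edge, so $v_{n,0}=n^{n-2}/n!$.

A uniform point of $\Pi_n$ is a periodic sequence seen from its minimum, whose second differences plus one are uniform on a simplex. These are $n$ independent exponential variables, normalized to have sum $n$.
By Donsker's theorem and Doob's inequality, $n^{-5/2}\sum_ih_i$ converges to $\mathcal A$ in law and with all moments. Hence $v_{n,k}\sim e^nn^{5(k-1)/2}\,\E\mathcal A^k/(k!\sqrt{2\pi})$. We set
\begin{equation}
G_k(s)=\sum_nn\,v_{n,k}e^{-n(1+s)},\qquad c_k=\Gamma\Big(\frac{5k-1}2\Big)\frac{\E\mathcal A^k}{k!\sqrt{2\pi}} .
\end{equation}
As $s\downarrow0$ we have $G_0-1\sim c_0\sqrt s$, with $c_0=-\sqrt2$, and $G_k\sim c_ks^{(1-5k)/2}$ for $k\ge1$.
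We multiply (\ref{eq:rec}) by $e^{-n(1+s)}$ and sum over $n$. The term $G_k$ on the left cancels against the constant part of $G_0$ on the right. At order $s^{(2-5k)/2}$ we are left with
\begin{equation}
\label{eq:c}
\sum_{l=0}^kc_lc_{k-l}=-\frac{(5k-6)(5k-4)}{24}\,c_{k-1},\qquad k\ge1 .
\end{equation}
Up to normalization, the same recursion governs the Wiener index of random trees \cite{janson}.

Finally we consider
\begin{equation}
\varphi(s)=\int_0^\infty\left(Te^{-sT}\Theta(T)-\frac{T^{-3/2}}{\sqrt{2\pi}}\right)dT .
\end{equation}
This function is analytic for $\mathrm{Re}\,s>-\lambda$ and diverges as $s\downarrow-\lambda$. It is the Laplace transform of the distribution
\begin{equation}
g(T)=\sum_{k\ge0}(-1)^kc_k\frac{T_+^{(5k-3)/2}}{\Gamma((5k-1)/2)},
\end{equation}
where the term $k=0$ is a finite part. The series converges absolutely on bounded intervals, since $\mathcal A$ has Gaussian tails.
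Convolution adds the indices $\gamma$ of the distributions $T_+^{\gamma-1}/\Gamma(\gamma)$, so (\ref{eq:c}) says that $T^2g=6\,g*g-12\delta'$. Taking Laplace transforms, and using Watson's lemma for the behavior at infinity, we get
\begin{equation}
\varphi''=6\varphi^2-12s,\qquad\varphi(s)=-\sqrt{2s}+O(s^{-2})\quad(s\to+\infty).
\end{equation}
This behavior singles out the tritronqu\'ee solution $y$ \cite{jk}, through $\varphi(s)=12^{2/5}y(12^{1/5}s)$. Its largest real pole is therefore $-12^{1/5}\lambda$, as stated in Sec.~\ref{sec:model}.

\end{document}
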